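# Unconditional Optimization of Algorithms for Estimating Marginal Densities of Stochastic Differential Equations without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how many evaluations of the coefficients of a stochastic differential equation (SDE) are needed to compute a marginal density of its solution with mean $L_2$ error $\gamma$ on a cube. The equation has dimension $d$, the marginal has dimension $k<d$, and the initial distribution is given and supported in a fixed cube. The drift and diffusion coefficients lie in sufficiently large parabolic Hölder balls of orders $s\ge1$ and $s+1$. No ellipticity is assumed: the density is only required to lie in a sufficiently large ball of the Sobolev space $H^r$. For $d\ge(s+1)(2r+k)$, the worst-case cost of the best randomized algorithm has the exact order $\gamma^{-2-k/r-2/(r(s+1))}$, and a multilevel projection estimate attains it. In slightly higher dimension, the lower bound holds already for autonomous equations started at the origin. The exact exponent of the number of evaluations is also found for every remaining $d>k$; in that range, arithmetic operations are not counted.

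**Keywords:** stochastic differential equations; marginal density; projection estimate; multilevel Monte Carlo method; lower bounds

**MSC:** 65C30; 65C05; 65Y20; 62G07

## 1. Introduction

In many stochastic models, noise enters only some of the equations, and the quantity of interest is the density of a few state variables. This density may be regular even though the system has no transition density. It is usually computed by simulating paths and applying a statistical density estimate to their endpoints.

Consider the Itô SDE
$$dX(t)=G(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\quad t\in[0,1];\qquad X(0)=X_0,\tag{1}$$
where $X$ and the standard Wiener process $W$ have dimension $d$, and $X_0$ is independent of $W$. We wish to compute the density $p$ of the vector $Z$ formed by the first $k<d$ components of $X(1)$.

Averina [1] applied Chentsov's projection method [2], with Legendre polynomials, to the case $k=1$. Her analysis uses the smoothness of $p$ and the weak order of the numerical method, with no condition of ellipticity. She chose the sample size, step size and expansion length by balancing the terms of an error bound. This optimization is conditional on the form of the algorithm and of the bound. It leaves open the least cost over all algorithms, including those that explore the coefficients without following any path.

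The multilevel method [3,4] has been applied to smooth densities by Giles, Nagapetyan and Ritter [5] and by Bierig and Chernov [6]. These works give upper bounds. Under additional nondegeneracy and regularity hypotheses, forward–reverse representations [7] and numerical smoothing [8] recover the root-$N$ rate of ordinary Monte Carlo integration. Lower bounds in terms of coefficient evaluations are known for expectations and quadrature formulas [9–11]. We are not aware of such bounds for densities that are only assumed to be smooth.

This article solves the unconditional problem for bounded coefficients $G$ and $\sigma$ of smoothness $s\ge1$ and $s+1$, and densities of smoothness $r>0$. If $d\ge(s+1)(2r+k)$, the least worst-case cost of accuracy $\gamma$ has the order
$$\gamma^{-2-k/r}\cdot\gamma^{-2/(r(s+1))}.$$
The first factor is the minimax sample size for estimating a density from independent observations [12]. The second is the number of steps that our numerical method needs to locate one endpoint to within the resolution $\gamma^{1/r}$. In these dimensions, access to the coefficients removes neither factor, and the root-$N$ rate is impossible. In lower dimensions fewer evaluations suffice, and we find their exact exponent. The precise statement is Theorem 1 in Section 4.

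The upper bounds combine multilevel sampling with randomized treatment of the drift. The main new ingredient is the construction, in Section 5, of equations whose marginal densities are smooth but depend on many displacements, each of which is expensive to discover.

## 2. Numerical Methods for SDEs and the Cost of Statistical Algorithms

Fix integers $1\le k<d$ and real numbers $s\ge1$ and $r,L,R>0$. Put $q=(s+1)/2$ and $D=[-1,1]^k$. The norm of $L_2(D)$ is written $\|\cdot\|$, and $\|\xi\|_{(\nu)}=(\mathbb E|\xi|^\nu)^{1/\nu}$ for a random vector $\xi$. Positive constants $c,C$ may depend on the fixed parameters, but not on the equation or the accuracy.

**Definition 1.** *A function $f$ on $[0,1]\times\mathbb R^d$ belongs to $\mathcal C^\alpha(L)$ if, for every $(t_0,x_0)$,*
$$|f(t,x)-P(t,x)|\le L\big(|t-t_0|^{1/2}+|x-x_0|\big)^\alpha\quad\text{for all }(t,x),$$
*where $P$ is a linear combination, with coefficients bounded by $L$, of the monomials $(t-t_0)^j(x-x_0)^\iota$ with $2j+|\iota|<\alpha$. Equation (1) is admissible if $X_0\in[-1,1]^d$, the entries of $G$ belong to $\mathcal C^s(L)$, those of $\sigma$ belong to $\mathcal C^{s+1}(L)$, and $Z$ has a density with $\|p\|_{H^r(\mathbb R^k)}\le R$.*

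Admissible coefficients are bounded and Lipschitz in $x$. For $s=1$, the condition on the drift is just boundedness, Lipschitz continuity in $x$ and $1/2$-Hölder continuity in $t$. The extra derivative of $\sigma$ is the one that appears in the Stratonovich drift correction.

Rescaling and Taylor's formula give the following criterion for a smooth $f$ and $0<\delta\le1$:
$$|\partial_t^j\partial_x^\iota f|\le A\delta^{\alpha-2j-|\iota|}\ \text{ for }j+|\iota|\le\lceil\alpha\rceil\quad\Longrightarrow\quad f\in\mathcal C^\alpha(CA).\tag{2}$$

**Definition 2.** *An algorithm knows the fixed parameters and the distribution of $X_0$, and it may use arbitrary random elements. It evaluates $(G,\sigma)$ at successively chosen points, decides when to stop, and returns $\bar p\in L_2(D)$. All choices are measurable functions of the random elements and the previous answers. Its cost is the mean number of evaluations, and its error is $B(p,\bar p)=\mathbb E\|p-\bar p\|$. The quantity $S(\gamma)$ is the infimum of the worst-case cost over algorithms whose error is at most $\gamma$ for all admissible equations.*

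We first construct a numerical method of root-mean-square order $q$. Its use of one random drift evaluation per step follows the randomized methods for ordinary differential equations [13] and the randomized Milstein method of Kruse and Wu [14].

Let $1/h$ be an integer, $t_n=nh$, $\delta=\sqrt h$ and $\kappa=\lceil s\rceil+1$. Given $X_n=y$, interpolate $G$ and $\sigma$ at equally spaced nodes of $[t_n,t_{n+1}]\times(y+[0,\delta]^d)$ by polynomials $\tilde G,\tilde\sigma$ of degree $\kappa$ in each variable. Define
$$\Xi_0(t)=y,\qquad \Xi_{j+1}(t)=y+\int_{t_n}^t\tilde G(v,\Xi_j(v))\,dv+\int_{t_n}^t\tilde\sigma(v,\Xi_j(v))\,dW(v).$$
With an independent time $\tau_n$, uniform on $[t_n,t_{n+1}]$, set
$$X_{n+1}=\Xi_{\kappa+1}(t_{n+1})+h\,(G-\tilde G)(\tau_n,\Xi_\kappa(\tau_n)).\tag{3}$$
Each step uses a bounded number of evaluations.

**Lemma 1.** *For an admissible equation, method (3) satisfies $\|X_{1/h}-X(1)\|_{(2)}\le Ch^q$.*

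**Proof.** Condition on the past up to $t_n$, and write $\mathbb E_n$ for the conditional mean. Interpolation reproduces the polynomials of Definition 1. Hence, for $t\in[t_n,t_{n+1}]$ and all $x$,
$$\delta^{-s}|G-\tilde G|(t,x)+\delta^{-s-1}|\sigma-\tilde\sigma|(t,x)\le C(1+|x-y|/\delta)^{\kappa d}.$$
By induction and the Burkholder–Davis–Gundy (BDG) inequality, every moment of $(\Xi_j(t)-y)/\delta$ is bounded for $j\le\kappa+1$.

Let $X^y$ be the exact solution started at $(t_n,y)$, and let $\epsilon_j^2=\sup_t\mathbb E_n|\Xi_j(t)-X^y(t)|^2$, with the supremum over the step. The interpolation bound and the Lipschitz continuity of $G,\sigma$ give
$$\epsilon_0\le C\delta,\qquad \epsilon_{j+1}\le C\delta \epsilon_j+C\delta^{s+2}.$$
Thus $\epsilon_\kappa+\epsilon_{\kappa+1}\le C\delta^{s+2}$. The local error $\rho_n=X_{n+1}-X^y(t_{n+1})$ therefore satisfies $\mathbb E_n|\rho_n|^2\le Ch^{2q+1}$. Averaging over $\tau_n$ gives
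$$|\mathbb E_n\rho_n|=\Big|\int_{t_n}^{t_{n+1}}\mathbb E_n\big[G(v,\Xi_\kappa(v))-G(v,X^y(v))\big]dv\Big|\le Ch^{q+1}.$$

We finish by the usual argument of Milstein [15]. Put $\Delta_n=X_n-X(t_n)$ and write $\Delta_{n+1}=\Delta_n+\rho_n'+\rho_n$. Lipschitz continuity gives $|\mathbb E_n\rho_n'|\le Ch|\Delta_n|$ and $\mathbb E_n|\rho_n'|^2\le Ch|\Delta_n|^2$. Consequently,
$$\mathbb E|\Delta_{n+1}|^2\le(1+Ch)\mathbb E|\Delta_n|^2+Ch^{2q+1},$$
and iteration proves the lemma. $\square$

The linear span of the iterated Itô integrals of $(t,W)$ is closed under multiplication and integration. So each $\Xi_j(t)$ is a linear combination of iterated integrals of multiplicity at most some fixed $n_0$. Let $\mathcal J$ be the vector of all these integrals over $[0,1]$.

To run (3) with steps $h$ and $2h$ on the same Wiener path, split each long step at its midpoint and at the three random times. Draw an independent rescaled copy of $\mathcal J$ for each piece, and combine the pieces by Chen's identity. One step then takes a bounded number of operations and draws of $\mathcal J$. These draws can be made cheaply.

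**Lemma 2.** *Let $\eta>0$ and $0<\epsilon<1$. A vector within total variation distance $\epsilon$ of $\mathcal J$ can be generated with, on average, $C_\eta\epsilon^{-\eta}$ operations and uniform random numbers, given a table of $C_\eta\epsilon^{-\eta}$ constants independent of the equation.*

**Proof.** The vector $\mathcal J$ is a linear function of the corresponding Stratonovich integrals. These form a diffusion on the free nilpotent group of step $n_0$ with $d+1$ generators. Its generator is $V_0+\frac12\sum_{i\ge1}V_i^2$, where the left-invariant fields $V_0,\dots,V_d$ generate the Lie algebra. Use exponential coordinates $(t,x)\in\mathbb R\times\mathbb R^{n}$, in which Haar measure is Lebesgue measure.

On $\{t>0\}$, the mean occupation measure $u$ solves $(\frac12\sum_{i\ge1} V_i^2-V_0)u=0$. Hörmander's theorem [16] states that every distributional solution of such an equation is smooth when the fields and their brackets span the tangent space. Thus $f=u(1,\cdot)$ is the smooth density of $x$ at time 1.

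Fix a bounded open neighborhood $O\subset\{|t|<1/2\}$ of the identity. By the closed graph theorem, each derivative at the identity of an integrable solution on $O$ is bounded by a constant times its $L_1(O)$ norm. Apply this to the left translates of $u$ by points with $t=1$. Since $u$ has mass 1 on $\{1/2<t<3/2\}$, each left-invariant derivative of $u$ is bounded on $\{t=1\}$. Coordinate fields are combinations of left-invariant fields with polynomial coefficients. Hence, for a fixed integer $a$,
$$|\partial^\iota f(x)|\le C_\iota(1+|x|)^{a|\iota|}.$$

For an integer $b$, divide $[-b,b]^n$ into cubes of side $b^{-a-1}$. On each, replace $f$ by the positive part of its Taylor polynomial of degree $j-1$, and use zero outside $[-b,b]^n$. All moments of $f$ are finite, so the $L_1$ error is at most $C_jb^{n-j}$. The table has $C_jb^{(a+2)n}$ entries, and rejection from the uniform distribution takes $C_jb^n$ trials on average. Choose $j$ large and $b\asymp\epsilon^{-\eta/((a+2)n)}$. $\square$

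In low dimensions, we also need a method whose evaluations can be shared between paths. Let $m$ be a large integer, $\Lambda=\lceil\ln m\rceil$, and let $\pi$ be the nearest-point map onto $[-\Lambda,\Lambda]^d$. Put $G_\infty(t,x)=G(t,\pi x)$ and $\sigma_\infty(t,x)=\sigma(t,\pi x)$.

Divide $[0,1]\times[-\Lambda,\Lambda]^d$ into boxes of duration $4^{-j}$ and spatial side $2^{-j}$. Let $G_j,\sigma_j$ be the continuous piecewise polynomial interpolants of degree $\kappa$ in each variable, composed with $\pi$. Then
$$\sup|G_\infty-G_j|\le C2^{-js},\qquad\sup|\sigma_\infty-\sigma_j|\le C2^{-j(s+1)}.\tag{4}$$
These interpolants are determined by $C\Lambda^d2^{j(d+2)}$ evaluations. Their values at one time require $C\Lambda^d2^{jd}$ evaluations, and at one point $C$ evaluations.

Given finitely many bounded continuous functions $F_i$ and Poisson processes $\Pi_i$ of rates $\lambda_i\ge1$, independent of each other and of $(X_0,W)$, consider
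$$dY=G_j(t,Y)\,dt+\sigma_j(t,Y)\,dW+\sum_i\lambda_i^{-1}F_i(t,Y(t-))\,d\Pi_i(t),\qquad Y(0)=X_0.\tag{5}$$

**Lemma 3.** *For an admissible equation and all $\nu\ge2$ and $A>0$,*
$$\|Y(1)-X(1)\|_{(\nu)}\le C_{\nu,A}\Big(2^{-j(s+1)}+\sup\Big|G_\infty-G_j-\sum_iF_i\Big|+\sum_i\frac{\sup|F_i|}{\sqrt{\lambda_i}}+m^{-A}\Big).$$

**Proof.** Let $X_\infty$ solve (1) with coefficients $G_\infty,\sigma_\infty$. Since the coefficients are bounded, $X_\infty=X$ outside an event of probability $Ce^{-c\Lambda^2}$. This accounts for the last term.

Compensate the Poisson processes in (5). The drift becomes $G_j+\sum F_i$. The $i$th jump martingale has quadratic variation at most $\lambda_i^{-2}\sup|F_i|^2\,\Pi_i(1)$. By the BDG inequality, its supremum has $\nu$th-moment norm at most $C_\nu\lambda_i^{-1/2}\sup|F_i|$. Thus $Y$ solves the equation for $X_\infty$ up to a remainder bounded, in that norm, by a multiple of the first three terms. Gronwall's inequality, applied with the Lipschitz constants of $G_\infty,\sigma_\infty$, completes the proof. $\square$

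## 3. Multilevel Projection Estimates of Marginal Densities

We use a local expansion, so that one observation changes only a bounded number of coefficients. Let $w(z)=\prod_{i=1}^kz_i(1-z_i)$ on $[0,1]^k$. Let $\{\psi_\alpha\}$ be a basis, orthonormal with weight $w$, of the polynomials of degree at most $\lceil r\rceil$ in each variable. Normalized products of derivatives of shifted Legendre polynomials form such a basis.

Divide $D$ into cubes $I=z_I+[0,1/m]^k$. On $I$, put
$$\psi_{I\alpha}(z)=m^{k/2}\psi_\alpha(m(z-z_I)),\qquad\varphi_{I\alpha}(z)=w(m(z-z_I))\,\psi_{I\alpha}(z),$$
and extend both functions by zero. Define
$$\Psi(z)=\sum_{I,\alpha}\varphi_{I\alpha}(z)\,\psi_{I\alpha}\in L_2(D).$$
For $x\in\mathbb R^d$, $\Psi(x)$ means the value at the first $k$ components of $x$.

**Lemma 4.** *For an admissible equation,*
$$\|\Psi(z)\|\le Cm^{k/2},\qquad\|\Psi(z)-\Psi(z')\|\le Cm^{1+k/2}|z-z'|,\qquad\|p-\mathbb E\Psi(Z)\|\le Cm^{-r}.\tag{6}$$
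*If a $\sigma$-field $\mathcal N$ is independent of $X(1)$ and $0<\varrho\le1/m$, then for every random vector $Y$,*
$$\mathbb E\big\|\mathbb E[\Psi(Y)\mid\mathcal N]-\mathbb E\Psi(Z)\big\|\le Cm\varrho+Cm^{k/2}\,\mathbb P(|Y-X(1)|>\varrho).\tag{7}$$

**Proof.** Since $w$ vanishes on the boundary, $\varphi_{I\alpha}$ is globally Lipschitz with constant $Cm^{1+k/2}$. Only a bounded number of these functions are nonzero at a point. This gives the first two bounds.

The operator $f\mapsto\sum(f,\varphi_{I\alpha})\psi_{I\alpha}$ is uniformly bounded in $L_2$ and reproduces polynomials on each cube. By the Bramble–Hilbert lemma, its error is at most $Cm^{-\lceil r\rceil}\|f\|_{H^{\lceil r\rceil}}$. Interpolation between $L_2$ and $H^{\lceil r\rceil}$ gives the third bound.

Let $I^*$ be the cube concentric with $I$ and three times as wide. On $\{|Y-X(1)|\le\varrho\}$, the coefficient of $\psi_{I\alpha}$ in $\Psi(Y)-\Psi(Z)$ has modulus at most $Cm^{1+k/2}\varrho\,\mathbf 1_{\{Z\in I^*\}}$. Also,
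$$\mathbb P(Z\in I^*\mid\mathcal N)^2\le Cm^{-k}\int_{I^*}p^2.$$
Summing the squared conditional means gives the term $Cm\varrho$. The complementary event gives the other term. $\square$

The first algorithm uses independent paths only.

**Algorithm 1**, with parameters $m$ and $N$:

1. Put $l_*=\lceil\frac12\log_2N\rceil$. For $0\le l\le l_*$, put $h_l=2^{-l}/\lceil m^{1/q}\rceil$ and $N_l=\lceil N2^{-3l/2}\rceil$. Let $Y_l$ be the endpoint of (3) with step $h_l$.
2. Independently for each $l\ge1$, simulate $N_l$ independent pairs $(Y_l^{(i)},Y_{l-1}^{(i)})$, using the same $X_0$ and $W$ within a pair. Calculate
$$\bar\Psi_l=\frac1{N_l}\sum_{i=1}^{N_l}\big(\Psi(Y_l^{(i)})-\Psi(Y_{l-1}^{(i)})\big).\tag{8}$$
3. Calculate the average $\bar\Psi_0$ of $N_0$ further independent copies of $\Psi(Y_0)$, and return $\bar p=\sum_{l=0}^{l_*}\bar\Psi_l$.

The second algorithm shares evaluations. Its approximations $Y_0,\dots,Y_{l_*}$ of $X(1)$ are specified in Section 4.

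**Algorithm 2**, with parameters $m,N_1,\dots,N_{l_*}$:

1. Draw the Poisson processes shared by all paths, if any, and let $\mathcal N$ be the $\sigma$-field that they generate.
2. Make the evaluations that determine the conditional distribution of $Y_0$, and put $\bar\Psi_0=\mathbb E[\Psi(Y_0)\mid\mathcal N]$.
3. Calculate (8) from pairs that are independent given $\mathcal N$, and return $\bar p=\sum_{l=0}^{l_*}\bar\Psi_l$.

**Remark 1.** *The mean in Step 2 of Algorithm 2 is determined by data already collected, so it is free under Definition 2. We claim no bound on the arithmetic work of that algorithm.*

## 4. The Error and Cost Analysis

The answer depends on two critical dimensions and three auxiliary exponents:
$$d_0=\frac{k(s+1)}{r+1},\qquad d_1=(s+1)(2r+k),$$
$$a_0=\frac{2r+k+2}{d+2s+2},\qquad a_1=\frac{r+1}{s+1},\qquad a_2=\min\Big\{\frac kd,\frac{r+1}s\Big\}.$$
Define $\beta$ by
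$$r\beta=\begin{cases}2r+k+\dfrac2{s+1},&d\ge d_1,\\[2mm](d+2)\,a_0,&d_0\le d\le d_1,\\[2mm]\max\limits_{i=1,2}\{2r+2+(d-2s)a_i\},&d\le d_0.\end{cases}\tag{9}$$
The expressions agree at $d_0$ and at $d_1$.

**Theorem 1.** *Let $1\le k<d$, $s\ge1$ and $r>0$, and let $L,R$ exceed a constant depending on $d,k,r,s$. The following statements hold as $\gamma\to0$.*

*(a) If $d\ge d_1$, then $S(\gamma)\asymp\gamma^{-\beta}$. Algorithm 1 attains this order with*
$$m_{opt}\asymp\gamma^{-1/r},\qquad N_{opt}\asymp\gamma^{-2-k/r},\qquad h_{0,opt}\asymp\gamma^{2/(r(s+1))}.$$
*For every $\eta>0$, it can be carried out with, on average, $O(\gamma^{-\beta-\eta})$ operations on real numbers, uniform random numbers and draws of $X_0$, given a table of $O(\gamma^{-\eta})$ constants independent of the equation.*

*(b) If $d<d_1$, then $c\gamma^{-\beta}\le S(\gamma)\le C_\eta\gamma^{-\beta-\eta}$ for every $\eta>0$.*

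*(c) If $d\ge\lceil d_1\rceil+k+4$, then (a) remains true when the admissible equations are restricted to autonomous equations with $X_0=0$.*

*The lower bounds also hold if each evaluation returns all derivatives of the coefficients that exist at the chosen point.*

The lower bounds are proved in Section 5.

**Proof of the upper bounds.** *Algorithm 1.* By Lemma 1, (6) and $q\ge1$, one term of level $l$ has mean squared norm at most $Cm^k4^{-l}$. Also,
$$\|\mathbb E\Psi(Y_{l_*})-\mathbb E\Psi(Z)\|\le Cm^{1+k/2}h_{l_*}^q\le Cm^{k/2}N^{-1/2}.$$
It follows that
$$B^2(p,\bar p)\le C\sum_{l=0}^{l_*}\frac{m^k4^{-l}}{N_l}+C\frac{m^k}N+Cm^{-2r}\le C\Big(\frac{m^k}N+m^{-2r}\Big).$$
The total number of steps is at most
$$C\sum_{l=0}^{l_*}\frac{N_l}{h_l}\le Cm^{1/q}\sum_{l=0}^{l_*}(N2^{-l/2}+2^l)\le CNm^{1/q}.$$
The stated parameters give the upper bounds in (a) and (c).

For the operation count, replace each draw of $\mathcal J$ by the draw of Lemma 2. The two runs can be coupled to agree outside an event of probability $C\epsilon Nm^{1/q}$. Both outputs have norm at most $C(l_*+1)m^{k/2}$. It suffices to take for $\epsilon$ a sufficiently high power of $\gamma$, and then a sufficiently small exponent in Lemma 2.

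*Algorithm 2.* Suppose that
$$\|Y_l-X(1)\|_{(2)}\le b\,2^{-l/2},\qquad0\le l\le l_*,\tag{10}$$
and that, after Step 2, a sample of $Y_l$ needs $C2^l$ new evaluations on average. Take $N_l=\lceil l_*m^{2r+k+2}b^22^{-l}\rceil$. By (6) and conditional independence,
$$B(p,\bar p)\le Cm^{-r}+\mathbb E\big\|\mathbb E[\Psi(Y_{l_*})\mid\mathcal N]-\mathbb E\Psi(Z)\big\|,\tag{11}$$
and Step 3 costs at most
$$C\big(l_*^2m^{2r+k+2}b^2+2^{l_*}\big).\tag{12}$$
Below, $l_*=O(\ln m)$, and the term $m^{-A}$ in Lemma 3 is absorbed by taking $A$ large.

*The case $d_0\le d<d_1$.* Choose $j$ with $2^j\asymp m^{a_0}$, and let $\mathcal N$ be trivial. The approximations are the following endpoints:

- for $l=0$, that of (5) without jumps;
- for $1\le l\le2j$, that of (5) with the single function $F=G_\infty-G_j$ and rate $2^l$;
- for $l>2j$, that of (3) with $h=2^{-l}$.

Lemmas 1 and 3 give (10) with $b=C2^{-js}$. Choose
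$$2^{l_*}\asymp m^{2r+k+2}b^2\asymp m^{(d+2)a_0}.$$
By (6), the last term in (11) is $O(m^{-r})$. Step 2 costs $C\Lambda^d2^{j(d+2)}$. This cost and (12) are both at most $m^{r\beta}$ times a power of $\ln m$.

*The case $d\le d_0$.* Here $a_1\le a_2$. We sample finer details of the drift less often, as in multilevel parametric integration [3]. Put $j=\lceil a_1\log_2m\rceil$, $j'=\lceil a_2\log_2m\rceil$ and $\lambda_i=m^{2r+2}4^{-(i-1)s}$. Then $\lambda_i\ge1$ for $i\le j'$.

Let $Y_0$ be the endpoint of (5) with $F_i=G_i-G_{i-1}$ and rates $\lambda_i$, for $j<i\le j'$. These Poisson processes are shared by all paths. For $l\ge1$, obtain $Y_l$ by adding the function $G_\infty-G_{j'}$ with an unshared Poisson process of rate $2^l$. By (4) and Lemma 3,
$$\|Y_l-X(1)\|_{(\nu)}\le C_\nu\big(m^{-r-1}\ln m+2^{-j's-l/2}\big).\tag{13}$$
Step 2 requires $G_j,\sigma_j$, and $F_i(t,\cdot)$ at the jump times of $\Pi_i$. Its cost is at most
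$$C\Lambda^d\Big(2^{j(d+2)}+\sum_{j<i\le j'}m^{2r+2}2^{i(d-2s)}\Big)\le C\Lambda^{d+1}m^{r\beta},$$
because $(d+2)a_1=2r+2+(d-2s)a_1$.

If $a_2=(r+1)/s$, take $l_*=0$. Otherwise $a_2=k/d$, and we take $2^{l_*}\asymp\lambda_{j'}$. Then (10) holds with $b=C2^{-j's}\ln m$, and (12) is at most $m^{2r+2+(d-2s)a_2}$ times a power of $\ln m$.

In both situations, (13) gives $\|Y_{l_*}-X(1)\|_{(\nu)}\le C_\nu m^{-r-1}\ln m$ for every $\nu$. Apply (7) with $\varrho=m^{-r-1+\eta'}$, where $0<\eta'<r$, and use Markov's inequality with $\nu$ large. The error (11) is then $O(m^{-r+\eta'})$. Since $\eta'$ is arbitrary, the upper bound in (b) follows. $\square$

**Remark 2.** *For $k=1$ and $r=2$, the parameters in [1] give the cost $N/h\asymp\gamma^{-4}$ with weak order one and $\gamma^{-10/3}$ with weak order two. For $s=1$, Algorithm 1 costs $O(\gamma^{-3})$ in every dimension, and this is optimal for $d\ge10$. Table 1 gives the optimal exponents.*

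**Table 1.** The exponent $\beta$ for $k=1$, $r=2$, $s=1$.

| $d$ | 2 | 3 | 4 | 6 | $\ge10$ |
|---|---|---|---|---|---|
| $\beta$ | 7/3 | 5/2 | 21/8 | 14/5 | 3 |

## 5. Test Equations and Lower Bounds

In both families below, a fixed fraction of the probability is divided among $M$ events. On each event, the endpoint receives a small displacement determined by $K$ signs hidden in the drift. We show that an algorithm must read a fixed fraction of all $MK$ signs. The argument adapts Bakhvalov's averaging method [17] to two complications: the density is nonlinear in the signs, and some choices of signs may violate the bound on $\|p\|_{H^r}$.

Let $g_m$ be the density of $N(0,m^{-2}I_k)$, where $m\ge1$, and let $e_1$ be the first coordinate vector. Consider equations indexed by $\varepsilon\in\{-1,1\}^{M\times K}$. They have a common initial distribution and satisfy Definition 1, except possibly for the bound on the density. Assume that every point $(t,x)$ has a neighborhood in which the coefficients depend on at most one sign. Assume also that
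$$Z=Z_0+e_1\sum_{j=1}^MT_j+\frac\zeta m,\qquad T_j=\sum_{i=1}^K\varepsilon_{ji}U_{ji},\tag{14}$$
where $(Z_0,U)$ does not depend on $\varepsilon$, and $\zeta$ is an independent standard normal vector. Write $p_\varepsilon$ for the density of $Z$, $\mathbb E_\varepsilon$ for the average over independent fair signs, and $p_*=\mathbb E_\varepsilon p_\varepsilon$.

**Lemma 5.** *Suppose that there are disjoint events $A_1,\dots,A_M$, independent of the choice of $\varepsilon$, and numbers $u,b>0$, $C_0\ge1$ such that:*

*(i) $C_0^{-1}\le M\,\mathbb P(A_j)\le C_0$, and $U_{ji}=0$ outside $A_j$. Given $A_j$, the vector $Z_0$ has a distribution $\mu_j$ and is independent of $(U_{ji})_i$.*

*(ii) $\mathbb E[U_{ji}\mid A_j]\ge u/C_0$ and $\mathbb E[U_{ji}^4\mid A_j]\le(C_0u)^4$.*

*(iii) $\|g_{2m}*\mu_j\|_{L_2(\mathbb R^k)}\le C_0b$ and $\|\partial_1g_m*\mu_j\|\ge mb/C_0$.*

*(iv) $\|p_*\|_{H^r}\le R-1$.*

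*Put $\theta=mu\sqrt K$ and $\Delta=\theta b/\sqrt M$. There is $c_0>0$, depending only on $C_0,k,r$, with the following property. If $\theta\le c_0$ and $\Delta\le c_0m^{-r}$, then no algorithm has error at most $c_0\Delta$ and cost at most $c_0MK$ on all admissible members of the family.*

**Proof.** *Linearization.* Use the translation-invariant Hilbert norm
$$\|f\|_*^2=(2\pi)^{-k}\int(1+|\xi|^2/m^2)^r|\hat f(\xi)|^2d\xi.$$
It satisfies $\|f\|\le\|f\|_*$ and $\|f\|_{H^r}\le m^r\|f\|_*$. Put $f_j=g_m*\mu_j$. Since $\hat g_m(\xi)=\hat g_{2m}(\xi)e^{-3|\xi|^2/(8m^2)}$, condition (iii) gives
$$\|\partial_1f_j\|_*\le Cmb,\qquad\|\partial_1^2f_j\|_*\le Cm^2b.$$
By (i), $p_\varepsilon$ is the density of $Z_0+\zeta/m$ plus the sum of the functions
$$F_j=\mathbb P(A_j)\,\mathbb E[f_j(\cdot-T_je_1)-f_j\mid A_j].$$
Each $F_j$ depends only on the $j$th row of signs. Taylor's formula gives $F_j=\sum_i\varepsilon_{ji}v_{ji}+\rho_j$, where
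$$v_{ji}=-\mathbb P(A_j)\,\mathbb E[U_{ji}\mid A_j]\,\partial_1f_j,$$
$$\|F_j\|_*\le\frac{Cmb}M\,\mathbb E[|T_j|\mid A_j],\qquad\|\rho_j\|_*\le\frac{Cm^2b}M\,\mathbb E[T_j^2\mid A_j].$$
By (ii),
$$\mathbb E_\varepsilon\mathbb E[T_j^4\mid A_j]\le3\,\mathbb E\Big[\Big(\sum_iU_{ji}^2\Big)^2\Bigm|A_j\Big]\le CK^2u^4.$$
Hence $\mathbb E_\varepsilon\|F_j\|_*^4\le C(\theta b/M)^4$ and $\mathbb E_\varepsilon\|\rho_j\|_*^2\le C(\theta^2b/M)^2$.

Independent centered vectors $\xi_1,\dots,\xi_M$ in a Hilbert space satisfy $\mathbb E|\sum\xi_j|^2=\sum\mathbb E|\xi_j|^2$ and $\mathbb E|\sum\xi_j|^4\le3M^2\max_j\mathbb E|\xi_j|^4$. With $V=\sum_{j,i}\varepsilon_{ji}v_{ji}$, we obtain
$$\mathbb E_\varepsilon\|p_\varepsilon-p_*\|_*^4\le C\Delta^4,\qquad\mathbb E_\varepsilon\|p_\varepsilon-p_*-V\|^2\le C\theta^2\Delta^2.\tag{15}$$
Conditions (i)–(iii) also give $\|v_{ji}\|\ge C_0^{-3}\Delta/\sqrt{MK}$.

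*Unread signs.* An evaluation, even with all derivatives, can be answered by revealing one sign. Let $\tilde p$ be any estimate that reads at most $MK/2$ signs. Given its random elements and the revealed signs, the other signs are independent and fair. Therefore
$$\mathbb E_\varepsilon\mathbb E\|p_*+V-\tilde p\|^2\ge\tfrac12C_0^{-6}\Delta^2.$$
For small $\theta$, the triangle inequality and (15) yield
$$\mathbb E_\varepsilon\mathbb E\|p_\varepsilon-\tilde p\|^2\ge c_1\Delta^2,\qquad c_1=\tfrac18C_0^{-6}.\tag{16}$$

*Admissibility.* Call $\varepsilon$ good if $\|p_\varepsilon-p_*\|_*\le\lambda\Delta$, where $\lambda$ will be chosen below. If $\lambda c_0\le1$, then (iv) shows that good signs give admissible equations.

Suppose that an algorithm has the stated error and cost. Interrupt it and return $p_*$ if it is about to read more than $MK/2$ signs, or if the revealed signs are inconsistent with every good $\varepsilon$. Project the output onto the ball of radius $\lambda\Delta$ about $p_*$ in $L_2(D)$. Call the result $\tilde p$.

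For good $\varepsilon$, the probability of interruption is at most $2c_0$. The projection does not increase the error, and it makes the error at most $2\lambda\Delta$. Thus
$$\mathbb E\|p_\varepsilon-\tilde p\|^2\le(2\lambda+8\lambda^2)c_0\Delta^2.$$
For all other $\varepsilon$, the error is at most $2\|p_\varepsilon-p_*\|_*$. By (15), these signs contribute at most $C\lambda^{-2}\Delta^2$ to the average squared error. Choosing $\lambda$ large and then $c_0$ small contradicts (16). $\square$

It remains to construct, for every large $m$ and every small $\vartheta>0$, a family satisfying (i)–(iv) with
$$\theta\le C\vartheta,\qquad\Delta\asymp\vartheta m^{-r},\qquad MK\asymp m^{r\beta},\tag{17}$$
where all constants, including $C_0$, are independent of $m$ and $\vartheta$. For a fixed small $\vartheta$, Lemma 5 then gives $S(cm^{-r})\ge cm^{r\beta}$. Since $S$ is monotone, this implies $S(\gamma)\ge c\gamma^{-\beta}$.

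The *core* of a cube will mean the closed concentric cube with half the side length.

**Example 1** (lower bounds in Theorem 1(a,b)). Write $x=(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $n$ and $1\le K\le n^2$ be the integers given in Table 2 below, and put
$$n'=\lfloor n^{\min(d,d_1)/k-1}\rfloor,\qquad M=(nn')^k\asymp n^{\min(d,d_1)},\qquad\nu=\lceil m/(nn')\rceil.$$
Since $k<\min(d,d_1)$, we have $n'\to\infty$ as $m\to\infty$.

*Geometry.* Divide $[0,1/2]^d$ into $n^d$ equal cubes, called cells. Over each of their $n^k$ projections $I\subset\mathbb R^k$, select $(n')^k$ cells, which is possible because $(n')^k\le n^{d-k}$. Label these cells by the elements of $(\mathbb Z/n'\mathbb Z)^k$. Number all selected cells by $j=1,\dots,M$.

Divide the core of $I$ into $(n'\nu)^k$ equal small cubes, indexed by their positions in $\{0,\dots,n'\nu-1\}^k$. For a cell $j$ over $I$, let $\Gamma_j$ be the union of the $\nu^k$ small cubes whose index is congruent to its label modulo $n'$. Let $\mu_j$ be uniform on $\Gamma_j$. The sets $\Gamma_j$ have disjoint interiors and volume $4^{-k}/M$.

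We claim that (iii) holds with
$$b=(m/\nu)^{k/2}\asymp\min(m^k,M)^{1/2}.$$
A small cube has side at most $1/(4m)$. Its uniform distribution $\mu$ satisfies $|\hat\mu(\xi)|\ge c$ for $|\xi|\le m$. So $g_{2m}*\mu$ and $\partial_1g_m*\mu$ have $L_2(\mathbb R^k)$ norms of orders $m^{k/2}$ and $m^{1+k/2}$. For either function, the inner product with its translate by $v$ has modulus at most $Ce^{-cm^2|v|^2}$ times the squared norm.

If $\nu>1$, the small cubes of $\Gamma_j$ lie on a lattice of spacing $1/(4n\nu)>n'/(8m)$. The cross terms are then negligible for large $m$, so averaging $\nu^k$ translates multiplies the norms by a factor of order $\nu^{-k/2}$. The Gaussian tails outside $D$ are also negligible. This proves the claim.

*Coefficients.* Let $\chi_j$ be rescaled copies of a fixed smooth function with values in $[0,1]$. Take $\chi_j$ supported inside cell $j$ and equal to 1 on the concentric cube with three quarters of its side. Let $\omega\ge0$ be smooth and supported in $(0,1)$, with integral 1. Put
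$$G(t,x)=\vartheta n^{-s}e_1\sum_{j,i}\varepsilon_{ji}\,\chi_j(x)\,\omega(2Kt-i+1),\qquad\sigma(t)=\frac{\tilde\omega(t)}m\operatorname{diag}(I_k,0),$$
where $\tilde\omega$ is smooth and supported in $(1/2,1)$, with $\int\tilde\omega^2=1$. The terms of $G$ have disjoint supports. By (2) and $K\le n^2$, the coefficients have the required smoothness.

*Initial distribution.* Fix a smooth probability density $f_0$, supported in $D$ and positive on $[0,1/2]^k$. Put $\pi_0=4^{-k}\min_{[0,1/2]^k}f_0$. On an event $A_j$ of probability $\pi_0/M$, start at $(Z_0,y_j)$, where $Z_0\sim\mu_j$ and $y_j$ is the $y$-component of the center of cell $j$.

For $\vartheta\le1/8$, the drift moves the path by at most $1/(16n)$. The path therefore stays where $\chi_j=1$ until time $1/2$, after which only the noise acts. Thus (14), (i) and (ii) hold with
$$U_{ji}=u\mathbf 1_{A_j},\qquad u=\frac{\vartheta n^{-s}}{2K}.$$

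Let $f_1$ be the density of the convolution of $(\pi_0/M)\sum_j\mu_j$ with the distribution of $ue_1\sum_i\varepsilon_{1i}$ under fair signs. It has mass $\pi_0$, is supported in $[0,1/2]^k$, and is at most $4^k\pi_0$. Hence $f_1\le f_0$.

With the remaining probability, start at $y=(-1,\dots,-1)$, where the drift vanishes, and give $Z_0$ the density $(f_0-f_1)/(1-\pi_0)$. Then $p_*=g_m*f_0$ exactly. So (iv) holds whenever $R\ge1+\|f_0\|_{H^r}$.

*Parameters.* We have
$$\theta=\tfrac12\vartheta mn^{-s}K^{-1/2},\qquad\Delta\asymp\theta\min(1,m^k/M)^{1/2}.$$

**Table 2.** Parameters for Example 1. In the last row, $a\in\{a_1,a_2\}$ attains the maximum in (9).

| Range | $n$ | $K$ | Order of $M$ | Order of $\theta/\vartheta$ |
|---|---|---|---|---|
| $d\ge d_1$ | $\lceil m^{1/(s+1)}\rceil$ | $n^2$ | $m^{2r+k}$ | $1$ |
| $d_0\le d\le d_1$ | $\lceil m^{a_0}\rceil$ | $n^2$ | $m^{da_0}$ | $m^{1-(s+1)a_0}$ |
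| $d\le d_0$ | $\lceil m^a\rceil$ | $\lfloor m^{2r+2-2sa}\rfloor$ | $m^{da}$ | $m^{-r}$ |

In the second row, $d\le d_1$ gives $(s+1)a_0\ge1$, and $d\ge d_0$ gives $da_0\ge k$. Moreover, $1+k/2-(s+1+d/2)a_0=-r$. In the third row, $a_1\le a\le a_2$ gives $1\le K\le n^2$ and $da\le k$. Thus (17) holds in every row, and the lower bounds in (a) and (b) follow. $\square$

Example 1 uses a drift that oscillates in time and an initial distribution that depends on $m$. The next example needs neither. Brownian motion reads the hidden signs, and the equation itself produces the required distribution of $Z_0$.

**Example 2** (lower bound in Theorem 1(c)). Put
$$d'=\lceil d_1\rceil,\qquad H=\frac{d'}{2r+k}\ge s+1,\qquad J=\lceil H^{-1}\log_2m\rceil,$$
$$n_1=\lceil m^{1/(3(s+1))}\rceil,\qquad n=n_1^3,\qquad K=n^2.$$
Then $n\asymp m^{1/(s+1)}$ and $2^J\le2n$.

*A function that is constant on many cubes.* The following construction is a random variant of Whitney's function that is nonconstant on its critical set [18]. For $1\le l\le J$, let $\varrho_l=2^{-l}/(32l^2)$. For each dyadic cube $Q\subset\mathbb R^{d'}$ of side $2^{-l}$, let $\phi_Q$ be the convolution of $\mathbf 1_Q$ with a fixed product of even smooth probability densities, rescaled to have support in $[-\varrho_l,\varrho_l]^{d'}$. At each level, the functions $\phi_Q$ form a partition of unity. Define
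$$\Phi(y)=\sum_{l=1}^J\delta_l\sum_{Q\text{ of side }2^{-l}}\alpha_Q\phi_Q(y),\qquad\delta_l=2^{-lH+\min(l,J-l)/2},$$
where vectors $\alpha_Q\in\mathbb R^k$ with $|\alpha_Q|\le1/2$ will be chosen later. Since $\delta_l\le2^{-l(s+1/2)}$, we have $|\Phi|\le1/2$ and $\sum_l\delta_l\varrho_l^{-s}\le C$. Applying (2) to each level shows that $\Phi\in\mathcal C^s(C)$.

The function $\Phi$ is constant on the core of a cube of level $J$ if, for every $l\le J$, that core is farther than $\varrho_l$ from the grid hyperplanes of level $l$. Consider one coordinate. Within an interval of level $l$, the cores of level $J$ lie at distances $(i+\frac14)2^{-J}$, $i=0,1,\dots$, from an endpoint. At most $4\varrho_l2^J$ of them come within $\varrho_l$ of that endpoint. The fraction of excluded intervals in $[0,1]$ is therefore at most
$$\sum_l8\cdot2^l\varrho_l\le\sum_{l\ge1}\frac1{4l^2}<\frac12.$$
We obtain $M\asymp2^{Jd'}\asymp m^{2r+k}$ cores $O_1,\dots,O_M\subset[0,1]^{d'}$, on each of which $\Phi$ is constant for every choice of the $\alpha_Q$. Let $\chi_j$ be rescaled copies of a fixed smooth function with values in $[0,1]$, supported inside $O_j$ and equal to 1 on its core.

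*Hidden signs.* Fix a nonzero smooth function $0\le\phi\le1$ supported in $(0,1)^3$. There are $n_1^6=K$ residue classes of $\mathbb Z^3$ modulo $n_1^2$. For the $i$th class, put
$$\eta_i(w)=\sum_{v\text{ in class }i}\phi(nw-v),\qquad w\in\mathbb R^3.$$
This function has period $1/n_1$ in each variable.

A one-dimensional normal variable of variance $t$ falls in a periodic union of intervals of length $1/n$ and period $1/n_1$ with probability at most $(n_1+Ct^{-1/2})/n$. Hence, for a three-dimensional Brownian motion $w(t)$ with any starting point,
$$\mathbb E\int_0^1\eta_i(w(t))\,dt\le C\int_0^1\min\{1,n^{-3}(n_1^3+t^{-3/2})\}\,dt\le Cn^{-2}.$$
Ordering four time variables and using the Markov property gives
$$\mathbb E\Big(\int_0^1\eta_i(w(t))\,dt\Big)^4\le4!\,(Cn^{-2})^4.\tag{18}$$
The cube $[0,1]^3$ contains $n$ bumps of each class. Therefore, when $w(0)=0$,
$$\mathbb E\,\eta_i(w(t))\ge cn^{-2},\qquad\tfrac12\le t\le1.\tag{19}$$

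*The equation.* A clock component switches between two stages, a device familiar from constructions of hard SDEs such as [11]. Take smooth functions $\omega_0,\omega_1\ge0$ supported in $(0,1/2)$ and $(1/2,1)$, respectively, with $\int\omega_0^2=\int\omega_1=1$. For $(z,y,w,\tau)\in\mathbb R^k\times\mathbb R^{d'}\times\mathbb R^3\times\mathbb R$, consider
$$\begin{aligned}d\tau&=dt,\qquad dy=\omega_0(\tau)\,dW^y,\qquad dw=dW^w,\\ dz&=\omega_1(\tau)\Big(\Phi(y)+\vartheta n^{-s}e_1\sum_{j,i}\varepsilon_{ji}\chi_j(y)\eta_i(w)\Big)dt+\frac1m\,dW^z.\end{aligned}\tag{20}$$
Here $W^z,W^y,W^w$ are disjoint groups of components of $W$. All components start at zero, and any further components remain zero.

The equation is autonomous, and different signs multiply functions with disjoint supports. Apply (2) to each level of $\Phi$ and, using $2^J\le2n$, to the sum containing the signs. This shows that the coefficients have the required smoothness when $L$ exceeds a constant.

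After time $1/2$, the component $y$ is frozen at a standard normal vector $Y$, independent of $W^w$ and $W^z$. Thus (14) holds with
$$Z_0=\Phi(Y),\qquad U_{ji}=\vartheta n^{-s}\chi_j(Y)\int_0^1\omega_1(t)\eta_i(w(t))\,dt.$$
Take $A_j=\{Y\in O_j\}$. Each $\mu_j$ is a point mass in $[-1/2,1/2]^k$, so (i) and (iii) hold with $b=m^{k/2}$. By (18) and (19), condition (ii) holds with $u=\vartheta n^{-s-2}$. Consequently,
$$\theta\asymp\vartheta,\qquad\Delta\asymp\vartheta m^{-r},\qquad MK\asymp m^{2r+k+2/(s+1)},$$
which is (17).

*Smoothness of the density.* To obtain (iv), we use the Fourier second-moment method from the theory of occupation densities [19]. Choose the $\alpha_Q$ independently, with a fixed smooth density supported in the ball of radius $1/2$.

Suppose that $|y-y'|_\infty>2^{1-l}$ with $l\le J$. The cube $Q$ of level $l$ containing $y$ has $\phi_Q(y)\ge2^{-d'}$ and $\phi_Q(y')=0$. Averaging over this single coefficient gives
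$$\big|\mathbb E_\alpha e^{\mathrm i\xi\cdot(\Phi(y)-\Phi(y'))}\big|\le C(1+\delta_l|\xi|)^{-2r-k-1}.\tag{21}$$

Fix $\varepsilon$, and let $Y'$ be an independent copy of $Y$. The displacements $T_j$ do not depend on the $\alpha_Q$. Writing the squared characteristic function with two independent copies of the solution, we get
$$\mathbb E_\alpha|\hat p_\varepsilon(\xi)|^2\le e^{-|\xi|^2/m^2}\,\mathbb E\big|\mathbb E_\alpha e^{\mathrm i\xi\cdot(\Phi(Y)-\Phi(Y'))}\big|.$$
Use (21) with the smallest $l\in\{1,\dots,J\}$ for which $|Y-Y'|_\infty>2^{1-l}$. A given value $l$ occurs with probability at most $C2^{-ld'}$. With probability at most $C2^{-Jd'}$ there is no such $l$, and in that case we keep only the Gaussian factor. Integrating against $(1+|\xi|^2)^r$ yields
$$\begin{aligned}\mathbb E_\alpha\|p_\varepsilon\|_{H^r}^2&\le C\sum_{l=1}^J2^{-ld'}\delta_l^{-2r-k}+C2^{-Jd'}m^{2r+k}\\&\le C\sum_{l=1}^J2^{-(2r+k)\min(l,J-l)/2}+C\le C.\end{aligned}$$
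The constant is independent of $m$, $\vartheta$ and $\varepsilon$. By Fubini's theorem and Jensen's inequality, there is a choice of the $\alpha_Q$ for which $\|p_*\|_{H^r}\le C$. Fix this choice. Then (iv) holds when $R$ exceeds a constant, and Lemma 5 proves the lower bound in (c).

This completes the proof of Theorem 1. $\square$

## 6. Conclusions

For the admissible equations of Definition 1, with $k<d$ and sufficiently large $L,R$, formula (9) gives the exact exponent of the number of coefficient evaluations needed to compute a marginal density. From dimension $(s+1)(2r+k)$ onward, the exponent no longer depends on the dimension. In that range, a multilevel projection estimate is optimal among all randomized algorithms up to a constant factor. Given precomputed constants, its arithmetic work has the same exponent.

The lower bounds show that smoothness of a marginal density cannot replace nondegeneracy of the noise in root-$N$ estimation. They are worst-case bounds, so the test equations depend on the accuracy. For $d\ge\lceil d_1\rceil+k+4$, they hold for autonomous equations started at a point.

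We have not determined the exponent for a deterministic initial value in lower dimensions, the least arithmetic work for $d<d_1$, or the exponent when $\sigma$ is only as smooth as $G$.
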